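\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MH}{\mathcal{M}_{\mathcal{H}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Un}{U_{\mathbf{n}}}
\newcommand{\UB}{\widetilde{U}_B}

\title{Maximal Deviations of Incomplete $U$-statistics:\\ A Proof from a Single Sampling Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a risk is estimated by a $U$-statistic, averaging over $O(n)$ randomly drawn tuples gives the same learning rate as averaging over all of them. This follows from the maximal deviation theorem of Cl\'emen\c{c}on, Bellet and Colin, whose proof treats the Monte-Carlo error and the statistical error by two different methods. We show that one elementary inequality, about drawing an entry from each row of a finite array, controls both. The proof uses no Rademacher averages and no bounded difference inequality, and it covers all bounded {\sc VC} major classes and all multisample $U$-statistics. It gives the stated constants for nonnegative kernels. For signed kernels, one stated constant is too small at very high confidence levels. There we prove the theorem with this constant multiplied by $\sqrt2$, and show that no smaller factor is valid.
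\end{abstract}

\section{Introduction}

In ranking, clustering and metric learning, the loss of a decision rule depends on several observations at once. The empirical risk is then a $U$-statistic, and its number of terms grows like a power of the sample size $n$. An \textit{incomplete $U$-statistic} \citep{Blom76} keeps only $B$ terms, drawn at random. Continuing the work of \citet{CRT13}, \citet[Theorem~1]{CBC15} bounded the resulting error uniformly over a {\sc VC} major class of kernels, and deduced that $B$ of order $n$ suffices for empirical risk minimization.

Their proof has two parts. The distance from the incomplete statistic to the complete one is bounded by conditioning on the data and taking a union bound. The distance from the complete statistic to its mean requires a longer argument, modeled on \citet{CLV08}. It combines Hoeffding's representation, a symmetrization inequality, a bound on an expected Rademacher average and the bounded difference inequality of \citet{McD89}. The same division is found in recent work on other sampling designs \citep{DCL26}, where the bound for the complete $U$-process is imported from the literature. The inequalities of \citet{Maurer22} and \citet{Ke26} allow general designs, but concern a single statistic.

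The purpose of this article is to remove the need for a second method. We hide disjoint tuples of observations at random positions in an array of independent tuples, one in each row. The observed tuples then form a random draw from a finite population, just as the terms of an incomplete $U$-statistic do. Given the data, the expected error of this draw is a constant multiple of the centered complete $U$-statistic. The inequality that bounds the Monte-Carlo error therefore also bounds the statistical error.

The devices involved have a history. Splitting permuted samples into disjoint tuples is due to \citet{Hoeffding63}. \citet{Devroye82} observed that a ghost sample of size about $n^2$ gives the sharp exponent in the inequality of \citet{VC71}. The work closest to ours is that of \citet{Catoni04} on classification errors of independent observations. He uses an array of the same kind, averages within its rows, and integrates out the ghost sample by Jensen's inequality. Our Lemma~\ref{lem:array} is a Hoeffding-type variant of his argument, written with the random selectors of \citet{SZ20} and \citet{HNKRD20}. Jensen's inequality and a ghost sample also replace concentration inequalities in \citet{Portier26}. The reduction of functions to their level sets is classical, see \citet{Vapnik98} and \citet{Baraud16}. Our contribution is to arrange these ideas so that one short lemma proves the whole theorem, and to determine the correct value of one of its constants.

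Section~\ref{sec:background} fixes the notation and recalls the statement to be proved. Section~\ref{sec:main} presents the sampling inequality, the theorem and the discussion of constants, and Section~\ref{sec:conclusion} concludes. The proof of the theorem occupies Appendices~\ref{app:array} to~\ref{app:main}. The other appendices deal with the constants and reprove the two textbook facts that we use.

\section{Background and Preliminaries}\label{sec:background}

We first define the statistics and the classes of kernels under study, and then recall the bounds of \citet{CBC15}.

\subsection{Complete and Incomplete $U$-Statistics}

Let $K\geq1$ and $n_k\geq d_k\geq 1$ for $1\leq k\leq K$. The data $\bX$ consist of $K$ independent samples. The $k$-th one, $X^{(k)}_1,\ldots,X^{(k)}_{n_k}$, is i.i.d.\ with law $F_k$ on a measurable space $\mathcal{X}_k$. Put $\mathbf{n}=(n_1,\ldots,n_K)$ and
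\[
\ZZ=\prod_{k=1}^K\mathcal{X}_k^{d_k},\qquad \mu=\bigotimes_{k=1}^K F_k^{\otimes d_k},\qquad N=\min_{1\leq k\leq K}\lfloor n_k/d_k\rfloor .
\]
A \textit{kernel} is a bounded measurable function $H:\ZZ\to\mathbb{R}$ that is symmetric within each of its $K$ groups of arguments. We write $\mu(H)=\int H\,d\mu$. Let $\Lambda$ be the set of all $I=(I_1,\ldots,I_K)$ such that $I_k$ is a subset of $\{1,\ldots,n_k\}$ with $d_k$ elements, and let $\bX_I\in\ZZ$ be the tuple of observations indexed by $I$.

\begin{definition}{\sc (Complete and incomplete $U$-statistics)}
Let $B\geq1$, and let $I^1,\ldots,I^B$ be independent uniform elements of $\Lambda$, independent of $\bX$. We set
\[
\Un(H)=\frac1{\#\Lambda}\sum_{I\in\Lambda}H(\bX_I),\qquad \UB(H)=\frac1B\sum_{l=1}^BH(\bX_{I^l}).
\]
\end{definition}

\subsection{{\sc VC} Major Classes}

The \textit{traces} of a class of sets $\CC$ on a finite set $S$ are the sets $C\cap S$ with $C\in\CC$. The class \textit{shatters} $S$ if every subset of $S$ is a trace. Its {\sc VC} dimension is the largest size of a shattered set.

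\begin{definition}{\sc (VC major class)}
A class $\HH$ of kernels is {\sc VC} major of dimension $V<+\infty$ if the class of level sets $\CC=\{\{H>u\}:H\in\HH,\ u\in\mathbb{R}\}$ has {\sc VC} dimension $V$.
\end{definition}

Throughout, $\HH$ is a nonempty, uniformly bounded {\sc VC} major class of dimension $V$. Since $\CC$ contains $\emptyset$ and $\ZZ$, we have $V\geq1$. We set
\[
a=\inf_{H,z}H(z),\qquad b=\sup_{H,z}H(z),\qquad R=b-a,\qquad \MH=\sup_{H,z}|H(z)| .
\]
Thus $R\leq2\MH$ in general, and $R\leq\MH$ for nonnegative kernels. We suppose $R>0$, as all deviations vanish otherwise. We also follow the usual convention, implicit in \citet{CBC15}, that suprema over $\HH$ are measurable. This is automatic when $\HH$ is countable.

Besides the inequalities of Jensen and Markov, the proof of the theorem uses only the following two facts, due to \citet{Sauer72} and \citet{Hoeffding63}. Their short proofs are recalled in Appendix~\ref{app:classical}.

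\begin{lemma}\label{lem:classical}{\sc (Two textbook facts)}
\begin{itemize}
\item[(i)] A class of {\sc VC} dimension at most $V$ has at most $(1+s)^V$ traces on a set of $s$ points.
\item[(ii)] If $\xi$ is a Bernoulli variable with mean $p$, then $\E[e^{v(\xi-p)}]\leq e^{v^2/8}$ for all $v\in\mathbb{R}$.
\end{itemize}
\end{lemma}

\subsection{The Statement to Be Proved}

Theorem~1 of \citet{CBC15} asserts that, for $\delta\in(0,1)$, each of the following bounds holds with probability at least $1-\delta$, the second one with $c=1$:
\begin{align}
\frac1{\MH}\sup_{H\in\HH}\big|\UB(H)-\Un(H)\big|&\leq\sqrt{2\,\frac{V\log(1+\#\Lambda)+\log(2/\delta)}{B}},\label{eq:orig1}\\
\frac1{\MH}\sup_{H\in\HH}\big|\UB(H)-\mu(H)\big|&\leq2\sqrt{\frac{2V\log(1+N)}{N}}+c\,\sqrt{\frac{\log(2/\delta)}{N}}\nonumber\\
&\qquad+\sqrt{2\,\frac{V\log(1+\#\Lambda)+\log(4/\delta)}{B}}.\label{eq:orig2}
\end{align}
As in the original proof, $\mathbf{n}$ and $B$ are arbitrary but fixed (see Remark~\ref{rk:quantifiers}). We display the coefficient $c$ because the value $c=1$ is not valid for every signed class and every $\delta$. The optimal value is found in Section~\ref{subsec:constants}.

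\section{Uniform Deviations of Incomplete $U$-Statistics}\label{sec:main}

We state the sampling inequality (Section~\ref{subsec:array}), apply it twice to obtain the theorem (Section~\ref{subsec:theorem}), and compare the result with \eqref{eq:orig1} and \eqref{eq:orig2} (Section~\ref{subsec:constants}).

\subsection{Drawing One Entry from Each Row of an Array}\label{subsec:array}

Let $A=(A_{l,j})$ be a random array of points of $\ZZ$ with $r$ rows and $m$ columns. Let $J=(J_1,\ldots,J_r)$ be uniform on $\{1,\ldots,m\}^r$ and independent of $A$. For $f:\ZZ\to\mathbb{R}$, we compare the average over the selected entries with the average over the whole array:
\begin{equation}\label{eq:Delta}
\Delta(f)=\frac1r\sum_{l=1}^r\Big(f(A_{l,J_l})-\frac1m\sum_{j=1}^mf(A_{l,j})\Big),\qquad D=\frac1R\sup_{H\in\HH}|\Delta(H)| .
\end{equation}

\begin{lemma}\label{lem:array}{\sc (Sampling inequality)}
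Suppose that $A$ always has at most $s$ distinct entries. Then, for every sub-$\sigma$-field $\mathcal{F}$ and every $t>0$,
\[
\PP\big\{\E[D\mid\mathcal{F}]>t\big\}\leq2(1+s)^Ve^{-2rt^2}.
\]
In particular, the same bound holds for $\PP\{D>t\}$.
\end{lemma}

\subsection{The Maximal Deviation Theorem}\label{subsec:theorem}

Two choices of array are needed. In the first, each of $B$ rows lists all the tuples $\bX_I$, so that $\Delta(H)=\UB(H)-\Un(H)$. In the second, each of $N$ rows holds one tuple of observations and $m-1$ fresh tuples, so that
\[
\E[\Delta(H)\mid\bX]=\Big(1-\frac1m\Big)\big(\Un(H)-\mu(H)\big).
\]
With $m=4N$, the second choice gives the following bound.

\begin{proposition}\label{prop:complete}
For all $t>0$,
\[
\PP\Big\{\sup_{H\in\HH}|\Un(H)-\mu(H)|>Rt\Big\}\leq(1+N)^{4V}e^{-2Nt^2}.
\]
\end{proposition}

Together, the two choices give the main result.

\begin{theorem}\label{thm:main}{\sc (Maximal deviation)}
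Fix $\mathbf{n}$, $B\geq1$ and $\delta\in(0,1)$.
\begin{itemize}
\item[(i)] With probability at least $1-\delta$,
\[
\sup_{H\in\HH}\big|\UB(H)-\Un(H)\big|\leq R\sqrt{\frac{V\log(1+\#\Lambda)+\log(2/\delta)}{2B}}.
\]
\item[(ii)] With probability at least $1-\delta$,
\[
\sup_{H\in\HH}\big|\UB(H)-\mu(H)\big|\leq R\sqrt{\frac{4V\log(1+N)+\log(2/\delta)}{2N}}+R\sqrt{\frac{V\log(1+\#\Lambda)+\log(4/\delta)}{2B}}.
\]
\end{itemize}
\end{theorem}

Table~\ref{table:tools} compares the ingredients of this proof with those of the original one.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Ingredient & Original proof & Present proof\\
\midrule
Hoeffding's disjoint tuples & used & used\\
Ghost sample & within symmetrization & within the array\\
Counting of traces & in two arguments & in one lemma\\
Exponential tail estimate & in two arguments & in the same lemma\\
Symmetrization by random signs & used & not needed\\
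Bound on an expected Rademacher average & used & not needed\\
Bounded difference inequality & used & not needed\\
Reduction to level sets & omitted (Remark~\ref{rk:levels}) & one identity\\
\bottomrule
\end{tabular}
\caption{Ingredients of the proof in \citet[Appendices A and B]{CBC15} and of the proof given here.}
\label{table:tools}
\end{table}

\begin{remark}{\sc (Length of the rows)}
The case $m=2$ of the second array is the classical symmetrization. It gives the exponent $Nt^2/2$ in place of $2Nt^2$, which is too weak to yield $c=1$ even for kernels with values in $[0,1]$. Longer rows restore the exponent with no extra step. This is why no concentration inequality for suprema is needed.
\end{remark}

\begin{remark}\label{rk:levels}{\sc (Level sets)}
The original proof bounds the number of vectors $(H(\bX_I))_{I\in\Lambda}$ by $(1+\#\Lambda)^V$. This is correct for indicator kernels but not for real-valued ones: the constant kernels with values in $[0,1]$ have $V=1$ and give infinitely many vectors. We count traces of level sets instead, at no cost in the constants.
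\end{remark}

\begin{remark}\label{rk:quantifiers}{\sc (Order of the quantifiers)}
The original statement places ``$\forall\mathbf{n},\forall B$'' after the probability. This cannot refer to one event for all $B$ along a sequence of draws. Indeed, if some kernel is not constant on the tuples $\bX_I$, the law of the iterated logarithm shows that $\sqrt B\,|\UB(H)-\Un(H)|$ is almost surely unbounded. A simultaneous version follows from Theorem~\ref{thm:main} and a union bound, on replacing $\delta$ by $\delta/\big(B(B+1)\prod_kn_k(n_k+1)\big)$.
\end{remark}

\subsection{The Original Constants}\label{subsec:constants}

Theorem~\ref{thm:main} is expressed through the range $R$ of the kernels. In terms of $\MH$, it reads as follows.

\begin{corollary}\label{cor:constants}
Fix $\mathbf{n}$, $B\geq1$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:
\begin{itemize}
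\item[(i)] the bound \eqref{eq:orig1};
\item[(ii)] the bound \eqref{eq:orig2} with $c=c_*$, where $c_*=R/(\sqrt2\,\MH)\leq\sqrt2$;
\item[(iii)] the bound \eqref{eq:orig2} with $c=1$, provided that $R\leq\sqrt2\,\MH$ or $\delta\geq2(1+N)^{-32V}$.
\end{itemize}
\end{corollary}

The original theorem is thus recovered exactly for nonnegative kernels, which include the clustering, metric learning and ranking examples of \citet{CBC15}. It is also recovered exactly for signed kernels unless $\delta<2(1+N)^{-32V}$. For unrestricted $\delta$, the coefficient $c_*$ cannot be lowered, even when $B$ is proportional to the sample size.

\begin{proposition}\label{prop:sharp}{\sc (Optimality of $c_*$)}
Let $a<b$ and $0<c<c_*$. There exist a class consisting of one kernel with values $a$ and $b$, a data distribution and an integer $\kappa$ with the following property. For arbitrarily large $N$, with $B=\kappa N$ and a suitable $\delta\in(0,1)$, the bound \eqref{eq:orig2} fails with probability greater than $\delta$.
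\end{proposition}

For a numerical instance, take $K=d_1=1$, $H(x)=x$ and $N=10^4$ independent uniform signs, with $B=10^8$ and $\delta=2^{-N}$. With probability $2\delta$ all the signs agree, and the left-hand side of \eqref{eq:orig2} is then $1$. For $c=1$, the right-hand side is less than $0.086+0.833+0.012<1$.

\section{Conclusion}\label{sec:conclusion}

The Monte-Carlo error of an incomplete $U$-statistic is the error of a draw from a finite array. Its statistical error is, up to a constant factor, the conditional expectation of another such error. One exponential moment bound therefore proves both assertions of the maximal deviation theorem, for any number of samples and any degrees. The same argument gives the optimal coefficient of the confidence term $\sqrt{\log(2/\delta)/N}$. The correction this entails for signed kernels does not affect the learning rate $O_{\PP}(\sqrt{\log n/n})$ obtained by \citet{CBC15} with $B$ of order $n$.

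\appendix

\section{Proof of Lemma \ref{lem:array}}\label{app:array}

Condition on $A$. The functional $\Delta$ is a finite linear combination of point evaluations, and it vanishes on constants. Since $H=a+\int_a^b\I\{H>u\}\,du$, we get
\[
\Delta(H)=\int_a^b\Delta(\I\{H>u\})\,du,\qquad\text{hence}\qquad D\leq\max_{C\in\CC}|\Delta(\I_C)| .
\]
The variable $\Delta(\I_C)$ depends on $C$ only through its trace on the entries of $A$. By Lemma~\ref{lem:classical}$(i)$, there are at most $(1+s)^V$ traces. For each of them, $\Delta(\I_C)$ is an average of $r$ independent centered Bernoulli variables. Summing over one set $C$ per trace and using Lemma~\ref{lem:classical}$(ii)$ with $v=\pm\lambda/r$, we obtain for all $\lambda>0$
\[
\E\big[e^{\lambda D}\mid A\big]\leq\sum_C\E\big[e^{\lambda\Delta(\I_C)}+e^{-\lambda\Delta(\I_C)}\mid A\big]\leq2(1+s)^Ve^{\lambda^2/(8r)}.
\]
The inequalities of Markov and Jensen now give
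\[
\PP\big\{\E[D\mid\mathcal{F}]>t\big\}\leq e^{-\lambda t}\,\E\big[e^{\lambda\E[D\mid\mathcal{F}]}\big]\leq e^{-\lambda t}\,\E\big[e^{\lambda D}\big]\leq2(1+s)^Ve^{-\lambda t+\lambda^2/(8r)}.
\]
Take $\lambda=4rt$. The last assertion of the lemma is the case $\mathcal{F}=\sigma(D)$. \qed

\section{Proof of Proposition \ref{prop:complete}}\label{app:complete}

Shuffle each sample by an independent uniform permutation $\sigma_k$. For $1\leq l\leq N$, let $Z_l\in\ZZ$ consist of the observations in positions $(l-1)d_k+1,\ldots,ld_k$ of the $k$-th shuffled sample, $1\leq k\leq K$. Set $m=4N$. Take $J$ uniform on $\{1,\ldots,m\}^N$ and tuples $Z'_{l,j}$ with law $\mu$, independent of each other, of the data and of the permutations. Define an $N\times m$ array by
\[
A_{l,j}=Z_l\quad\text{if }j=J_l,\qquad A_{l,j}=Z'_{l,j}\quad\text{otherwise}.
\]
The tuples $Z_l$ use disjoint observations. Given $J$ and the permutations, the entries of $A$ are therefore i.i.d.\ with law $\mu$. Hence $A$ is independent of $J$, and Lemma~\ref{lem:array} applies with $r=N$ and $s=4N^2$.

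Let $\E'$ denote integration over all the auxiliary variables, with $\bX$ held fixed. The indices forming $Z_l$ are uniform on $\Lambda$ and $H$ is symmetric, so $\E'[H(Z_l)]=\Un(H)$. Also $\E'[H(Z'_{l,j})]=\mu(H)$. Thus, for every $H\in\HH$,
\[
\E'[\Delta(H)]=\frac1{Nm}\sum_{l=1}^N\E'\Big[\sum_{j\neq J_l}\big(H(Z_l)-H(Z'_{l,j})\big)\Big]=\Big(1-\frac1m\Big)\big(\Un(H)-\mu(H)\big).
\]
Writing $W=R^{-1}\sup_{H}|\Un(H)-\mu(H)|$, we deduce that $(1-1/m)W\leq\E'[D]=\E[D\mid\bX]$.

Since $W\leq1$, we may suppose $t<1$. Then $2N(1-1/m)^2t^2\geq2Nt^2-1$, and Lemma~\ref{lem:array} gives
\[
\PP\{W>t\}\leq2e\,(1+4N^2)^Ve^{-2Nt^2}.
\]
For $N\geq3$ we have $(1+N)^2\geq5N$, so $2e(1+4N^2)\leq6+24N^2\leq25N^2\leq(1+N)^4$. As $V\geq1$, the claim follows. For $N\leq2$ there is nothing to prove, because $(1+N)^4e^{-2N}\geq1$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Take the array with $B$ rows and with columns indexed by $\Lambda$, given by $A_{l,I}=\bX_I$, and let $J_l=I^l$. Then $\Delta(H)=\UB(H)-\Un(H)$. Lemma~\ref{lem:array} with $r=B$ and $s=\#\Lambda$ yields
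\[
\PP\Big\{\sup_{H\in\HH}|\UB(H)-\Un(H)|>Rt\Big\}\leq2(1+\#\Lambda)^Ve^{-2Bt^2}.
\]
Equating the right-hand side to $\delta$ proves $(i)$. For $(ii)$, apply $(i)$ with $\delta/2$, apply Proposition~\ref{prop:complete} with its right-hand side equal to $\delta/2$, and add the two deviations. \qed

\section{Proof of Corollary \ref{cor:constants}}

Since $R\leq2\MH$, Theorem~\ref{thm:main}$(i)$ implies \eqref{eq:orig1}. For the same reason, the last term in Theorem~\ref{thm:main}$(ii)$ is at most $\MH$ times the last term in \eqref{eq:orig2}. For the other term, put $L=V\log(1+N)$ and $\ell=\log(2/\delta)$. Then
\[
\frac R{\MH}\sqrt{\frac{4L+\ell}{2N}}\leq2\sqrt{\frac{2L}N}+c_*\sqrt{\frac\ell N}.
\]
This proves $(ii)$, and also $(iii)$ when $R\leq\sqrt2\,\MH$. If $\delta\geq2(1+N)^{-32V}$, then $\ell\leq32L$, that is, $\ell\leq2\sqrt{8L\ell}$. In that case
\[
\frac R{\MH}\sqrt{\frac{4L+\ell}{2N}}\leq\sqrt{\frac{8L+2\ell}N}\leq\frac{\sqrt{8L}+\sqrt\ell}{\sqrt N},
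\]
which completes the proof of $(iii)$. \qed

\section{Proof of Proposition \ref{prop:sharp}}

Take $K=d_1=1$, observations $X_1,\ldots,X_N$ uniform on $\{0,1\}$, and the single kernel $H(z)=a+Rz$. Here $V=1$ and $\#\Lambda=N$. Let
\[
h(x)=(\tfrac12+x)\log(1+2x)+(\tfrac12-x)\log(1-2x).
\]
We have $h(x)/x^2\to2$ as $x\to0$, while $(R/(c\MH))^2>2$. We can thus choose a rational $x\in(0,1/2)$ and $\gamma>0$, and then an integer $\kappa$, such that
\[
h(x)<\gamma\qquad\text{and}\qquad c\sqrt\gamma+\sqrt{2\gamma/\kappa}<Rx/\MH .
\]
Set $p=1/2+x$, $B=\kappa N$ and $\delta=e^{-\gamma N}$, and let $N\to\infty$ through values for which $Np$ is an integer. The right-hand side of \eqref{eq:orig2} tends to $c\sqrt\gamma+\sqrt{2\gamma/\kappa}$. For large $N$, the bound therefore fails whenever $\UB(H)-\mu(H)\geq Rx$.

Since $Np$ is the most likely of the $N+1$ values of a binomial variable with parameters $(N,p)$,
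\[
\PP\Big\{\sum_{i=1}^NX_i=Np\Big\}=e^{-Nh(x)}\binom N{Np}p^{Np}(1-p)^{N-Np}\geq\frac{e^{-Nh(x)}}{N+1}.
\]
Given this event, $B(\UB(H)-a)/R$ is binomial with parameters $(B,p)$. By the central limit theorem, for large $N$ it is at least $Bp$ with probability at least $1/3$, and then $\UB(H)-\mu(H)\geq Rx$. The probability of failure is thus at least $e^{-Nh(x)}/(3(N+1))$, which exceeds $\delta$ for large $N$. \qed

\section{Proof of Lemma \ref{lem:classical}}\label{app:classical}

Both arguments are the standard ones.

$(i)$ Let $\mathcal{A}$ be the family of traces. We use induction on $s$. If $s=0$ or $V=0$, then $\#\mathcal{A}\leq1$. Otherwise, fix one of the $s$ points, say $z$, and set
\[
\mathcal{A}'=\{C\setminus\{z\}:C\in\mathcal{A}\},\qquad\mathcal{A}''=\{C\in\mathcal{A}:z\notin C,\ C\cup\{z\}\in\mathcal{A}\}.
\]
These are families on $s-1$ points, and $\#\mathcal{A}=\#\mathcal{A}'+\#\mathcal{A}''$. The first has dimension at most $V$. The second has dimension at most $V-1$, since $\mathcal{A}$ shatters $T\cup\{z\}$ whenever $\mathcal{A}''$ shatters $T$. Hence $\#\mathcal{A}\leq s^V+s^{V-1}\leq(1+s)^V$.

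$(ii)$ The function $\varphi(v)=\log\E[e^{v(\xi-p)}]=\log(1-p+pe^v)-pv$ satisfies $\varphi(0)=\varphi'(0)=0$. Moreover $\varphi''(v)=q(1-q)\leq1/4$, where $q=pe^v/(1-p+pe^v)$. Hence $\varphi(v)\leq v^2/8$. \qed

\end{document}
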